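# One Ranking for Every Margin: Tight Bounds for Nested Near-Greedy Set-Valued Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A near-greedy set-valued policy (SVP) offers exactly the actions whose worst-case value is within a margin $\zeta$ of optimal. Widening the margin can remove actions, so these policies cannot in general be obtained by thresholding one score. We determine the cost of requiring the sets to grow with $\zeta$. A nested family has *stretch* $C$ if, at every $\zeta$, it offers each action that passes the near-greedy test and is $C\zeta$-optimal. For finite MDPs with non-negative rewards, the best stretch that can be guaranteed is exactly $4\cos^2\frac{\pi}{H+2}$ on acyclic MDPs of horizon $H$. On general MDPs with discount factor $\gamma\in(0,1)$, it is exactly $4/(1-\gamma)$. Efficient planning algorithms attain both bounds. On acyclic MDPs it is also NP-hard to distinguish stretch $1+\epsilon$ from stretch above $4-\epsilon$. There, 4 is therefore the optimal polynomial-time approximation ratio unless P = NP.

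## 1 Introduction

Tang et al. (2020) proposed showing a clinician a set of near-equivalent treatments. Their near-greedy SVP includes an action precisely when its value is at least $(1-\zeta)V^*(s)$, assuming the worst permitted choices afterwards. They proved that this SVP exists and is unique when the MDP is a directed acyclic graph (DAG) with non-negative rewards.

That construction treats each margin separately. In practice, the acceptable margin may differ between patients, and a patient who accepts more risk would not expect to lose options. It would be convenient to give each action one score and display the actions whose score is at most $\zeta$.

Tang et al. observed on a small chain that the number of actions grows with $\zeta$. This fails in general. Let $\gamma=1$ and let the reward be survival. A state $u$ has two final treatments, with survival probabilities $1$ and $0.98$. Each of many other states has one certain cure and $m-1$ treatments that lead to death with probability $0.01$ and to $u$ otherwise. At $\zeta=0.01$, the near-greedy SVP offers all $m$ actions in those states. At $\zeta=0.02$, the riskier treatment at $u$ is admitted. The upstream values fall to $0.9702$, and only the cure remains.

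We ask how closely a nested family of SVPs can satisfy the near-greedy equation. For finite MDPs with non-negative rewards, our contributions are:

- a planning algorithm for DAGs of horizon $H$ that inflates the margin by at most $C_H=4\cos^2\frac{\pi}{H+2}<4$, where thresholding $Q^*$ inflates it by up to $H$;
- two-action DAGs showing that no smaller constant is possible, for every $H\ge2$;
- matching upper and lower bounds of $4/(1-\gamma)$ for MDPs with cycles and $0<\gamma<1$;
- a proof that beating the factor 4 on DAGs is NP-hard, even when an almost perfect ranking exists.

## 2 Background

We consider finite MDPs with action sets $A(s)$, transition probabilities $p$, expected rewards $r\ge0$, and discount factor $\gamma\in(0,1]$. Terminal states have value zero. We allow $\gamma=1$ only for DAGs. The *horizon* of a DAG is the largest number of actions on a trajectory.

### 2.1 Set-Valued Policies

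An SVP $\Pi$ assigns a non-empty set $\Pi(s)\subseteq A(s)$ to each state (Fard & Pineau, 2011). Its worst-case values satisfy
$$V^\Pi(s)=\min_{a\in\Pi(s)}Q^\Pi(s,a),\qquad Q^\Pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'|s,a}V^\Pi(s').$$
Enlarging $\Pi$ can only lower these values. The SVP is *$\zeta$-optimal* if $V^\Pi\ge(1-\zeta)V^*$. It is *near-greedy* if $\Pi(s)=\{a:Q^\Pi(s,a)\ge(1-\zeta)V^*(s)\}$ for all $s$.

Fard & Pineau maximize the size of an SVP at a given margin. Dräger et al. (2015) study the related problem of permissive controller synthesis. Song & Marrero (2026) add model uncertainty and prove hardness results for that setting. Each of these works fixes one performance requirement at a time.

### 2.2 Relative Losses

If $V^*(s)=0$, all actions at $s$ have value zero, and we always offer all of them. For the other states, define the *losses*
$$L^\Pi(s)=1-\frac{V^\Pi(s)}{V^*(s)},\qquad L^\Pi(s,a)=1-\frac{Q^\Pi(s,a)}{V^*(s)},$$
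and the *gaps* and *weights*
$$c(s,a)=1-\frac{Q^*(s,a)}{V^*(s)},\qquad w(s'|s,a)=\frac{\gamma\,p(s'|s,a)V^*(s')}{V^*(s)}.$$
All losses lie in $[0,1]$, and
$$L^\Pi(s,a)=c(s,a)+\sum_{s'}w(s'|s,a)L^\Pi(s'),\qquad L^\Pi(s)=\max_{a\in\Pi(s)}L^\Pi(s,a).\tag{1}$$
Since rewards are non-negative,
$$c(s,a)+\sum_{s'}w(s'|s,a)=1-\frac{r(s,a)}{V^*(s)}\le1.\tag{2}$$

### 2.3 Nested SVPs

**Definition 1.** An SVP $\Pi$ has *stretch* $C\ge1$ at margin $\zeta$ if:

- **(i)** every omitted action has $L^\Pi(s,a)>\zeta$;
- **(ii)** every offered action has $L^\Pi(s,a)\le C\zeta$.

Condition (i) says that each omitted action fails the near-greedy test. Condition (ii) is $C\zeta$-optimality. Stretch 1 is exactly the near-greedy equation.

**Definition 2.** A family $(\Pi_\zeta)_{\zeta\in[0,1]}$ is *nested* if $\Pi_\zeta(s)\subseteq\Pi_{\zeta'}(s)$ whenever $\zeta\le\zeta'$. It has stretch $C$ if each $\Pi_\zeta$ has stretch $C$ at margin $\zeta$. A *ranking* is a score $\sigma(s,a)\in[0,1]$, identified with the family $\Pi_\zeta(s)=\{a:\sigma(s,a)\le\zeta\}$.

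We write $L_\zeta$ for $L^{\Pi_\zeta}$. At $\zeta=0$, Definition 1 forces $\Pi_0$ to consist of all optimal actions. A nested family of finite stretch therefore always offers them. A user who needs exact $\zeta$-optimality can display $\Pi_{\zeta/C}$.

*Remark.* Lower bounds for nested families apply to any score with a single tunable threshold. Suppose that for each $\zeta$, some threshold gives an SVP of stretch $C$. Among the thresholded SVPs, take the smallest that satisfies (i). It still satisfies (ii), and it grows with $\zeta$.

Action sets built from value estimates and a tunable parameter are used by Straitouri et al. (2025) and Si & Wei (2026). We know of no earlier bounds for nested near-greedy SVPs. The cost of nestedness has been studied in clustering (Lin et al., 2006; Arutyunova & Röglin, 2022). Our constant 4 comes from the folklore *online bidding* problem and its doubling strategy (see Chrobak et al., 2006). The trigonometric solution of the finite bidding recurrence also appears in search on a line (Bose et al., 2015). What is new here is that these constants exactly govern SVPs, with branching and stochastic transitions, together with the results on cycles and hardness.

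## 3 Methods

We first show that two natural nested constructions lose a factor of $H$. We then present an algorithm whose stretch does not exceed 4.

### 3.1 Heuristics for Constructing Nested SVPs

**Thresholding $Q^*$.** The ranking $\sigma=c$ has stretch $H$ by (1) and (2). No score that depends only on the vector $Q^*(s,\cdot)$ does better. Take a chain of $H$ states with survival reward and $\gamma=1$. Each state has a safe action that advances, and a risky action that leads to death with probability $b$ and otherwise advances. All states have the same $Q^*$ vector, so all risky actions enter together. By (i), they have entered at $\zeta=b$. The loss is then $1-(1-b)^H$, whose ratio to $b$ tends to $H$ as $b\to0$.

**Keeping every action once admitted.** One could take the union of the near-greedy SVPs at all margins up to $\zeta$. Modify the chain so that the safe action cures at once. Make the risks nearly equal and strictly increasing along the chain. Each risky action is near-greedy when $\zeta$ equals its own risk, because all later ones are then omitted. At the largest risk, the union contains them all. The stretch again approaches $H$.

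### 3.2 Ranking by Early Admission

The second heuristic fails because downstream actions enter just after upstream actions have been admitted. Our remedy is to admit actions earlier than (i) requires.

Let $\theta=\pi/(H+2)$ and $C_H=4\cos^2\theta$. Thus $C_1=1$, $C_2=2$, $C_3\approx2.618$, $C_4=3$, and $C_H\uparrow4$. Define
$$\alpha_h=2\cos\theta\,\frac{\sin h\theta}{\sin(h+1)\theta}\quad(1\le h\le H),\qquad R_h=2\cos\theta\,\frac{\sin(h+2)\theta}{\sin(h+1)\theta}\quad(0\le h\le H).$$
These constants satisfy
$$\alpha_h+R_h=\alpha_hR_{h-1}=C_H,\qquad \alpha_h\ge\alpha_1=1,\qquad C_H=R_0\ge\dots\ge R_H=0.\tag{3}$$
The product identity is immediate. The formula $2\cos\theta\sin k\theta=\sin(k+1)\theta+\sin(k-1)\theta$ gives the sum identity and also $\alpha_h=1+\sin(h-1)\theta/\sin(h+1)\theta$. Finally, $\alpha_hR_h\le C_H^2/4\le C_H=\alpha_hR_{h-1}$.

Let $h(s)$ be the largest number of suboptimal actions on a trajectory from $s$.

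> **Algorithm 1: Early admission**
>
> **Input:** a DAG MDP and an integer $H\ge1$ with $h(s)\le H$ for all $s$.
>
> For each state $s$, in reverse topological order:
> 1. For each action $a$, compute the function $\zeta\mapsto L_\zeta(s,a)$ from the successors, using (1).
> 2. If $a$ is optimal, set $\sigma(s,a)=0$. Otherwise set
> $$\tau(s,a)=\min\{\zeta\in[0,1]:L_\zeta(s,a)\le\zeta\},\qquad\sigma(s,a)=\tau(s,a)/\alpha_{h(s)}.$$
> 3. Set $L_\zeta(s)=\max\{L_\zeta(s,a):\sigma(s,a)\le\zeta\}$.

The functions involved are non-decreasing, right-continuous step functions with values in $[0,1]$, so the minimum exists. They jump only at previously assigned scores. The algorithm therefore uses polynomially many arithmetic operations and comparisons.

### 3.3 Theoretical Analysis

**Theorem 1.** *Consider a finite DAG MDP with non-negative rewards in which each trajectory has at most $H$ suboptimal actions; horizon at most $H$ suffices. Algorithm 1 returns a ranking of stretch $C_H$.*

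*Proof.* If $a$ is omitted at $\zeta$, then $\zeta<\sigma(s,a)\le\tau(s,a)$. Hence $L_\zeta(s,a)>\zeta$, which is (i).

For (ii), write $C=C_H$. We prove by induction in reverse topological order that
$$L_x(s)\le L_y(s)+Cx-R_{h(s)}\,y\qquad\text{for all }0\le y\le x\le1.\tag{4}$$
By (3), the quantity $Cx-R_hy$ is non-negative and non-decreasing in $h$. By (2), the weights of an action sum to at most one.

Fix $s$ and $a\in\Pi_x(s)$, and write $h=h(s)$ and $\sigma=\sigma(s,a)$. It suffices to bound $L_x(s,a)$ by the right side of (4).

*Case 1: $\sigma\le y$.* Every successor $s'$ has $h(s')\le h$, and $a\in\Pi_y(s)$. By (1) and induction,
$$L_x(s,a)\le L_y(s,a)+Cx-R_hy\le L_y(s)+Cx-R_hy.$$

*Case 2: $y<\sigma\le x$.* The action is suboptimal, so its successors have $h(s')\le h-1$. Let $\tau=\tau(s,a)=\alpha_h\sigma$. If $\tau\le x$, induction at the pair of margins $(\tau,x)$ gives
$$L_x(s,a)\le L_\tau(s,a)+Cx-R_{h-1}\tau\le\tau+C(x-\sigma).$$
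If $\tau>x$, the same bound holds because $L_x(s,a)\le L_\tau(s,a)\le\tau$. In either event,
$$L_x(s,a)\le Cx-(C-\alpha_h)\sigma=Cx-R_h\sigma\le Cx-R_hy.$$

This proves (4). Suboptimal actions have $\tau(s,a)\ge c(s,a)>0$, so $\Pi_0$ contains only optimal actions and $L_0(s)=0$. Taking $y=0$ in (4) gives (ii). ∎

*Remark.* The proof also works with $\alpha_h=R_h=2$ and $C=4$. This gives a rule that does not depend on the horizon: admit each action at half the margin at which it first passes the test.

This rule runs in polynomial time on rational inputs. Indeed, $z=L_\tau(s,a)\le\tau$ satisfies $L_z(s,a)\le z$, so $z=\tau$ by minimality. Thus each $\tau$ is an action loss under a deterministic policy, and has polynomial bit length.

With cycles, a near-greedy SVP need not exist (Tang et al., 2020, Appendix C). A ranking of bounded stretch still does.

**Theorem 2.** *Every finite MDP with non-negative rewards and $\gamma\in(0,1)$ has a ranking of stretch $4/(1-\gamma)$. For rational inputs it can be computed in polynomial time.*

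The proof, in Appendix A, replaces the topological order by decreasing order of $V^*$.

## 4 Environments

Our lower bounds use two families of environments. We specify them by gaps and weights, as the following lemma permits.

**Lemma 1.** *Suppose non-negative gaps and weights satisfy $c(s,a)+\sum_{s'}w(s'|s,a)\le1$, and every state has an action of gap zero. Suppose the weights form a DAG apart from self-loops of weight at most $\lambda<\gamma$, with $\lambda=0$ if $\gamma=1$. Then they arise from an MDP with discount factor $\gamma$, rewards in $[0,1]$, and the same graph plus a terminal state.*

*Proof.* Let $d(s)$ be the length of the longest loop-free path from $s$, and put $v(s)=(\gamma-\lambda)^{d(s)}$. Set
$$p(s'|s,a)=\frac{w(s'|s,a)\,v(s)}{\gamma\,v(s')},\qquad r(s,a)=v(s)\Big(1-c(s,a)-\sum_{s'}w(s'|s,a)\Big).$$
Every successor $s'\ne s$ has $v(s)/v(s')\le\gamma-\lambda$, so the probabilities sum to at most one. Send the remaining probability to the terminal state. Then $r(s,a)+\gamma\,\mathbb E\,v(s')=(1-c(s,a))v(s)$. Hence $V^*=v$, and the gaps and weights are as prescribed. ∎

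Below, **stop** denotes an action with gap zero and all weights zero. Both families use rational parameters $\beta\in(1,2]$ and $\delta\in(0,1)$.

### 4.1 The Tree Environment

Fix $H\ge2$ and $\lambda$ as in Lemma 1. Let $G=\{\delta\beta^{-j}:j=0,1,\dots\}$. The states are the sequences $s=(b_1,\dots,b_i)$ with $1\le i\le H$ and entries in $G\cap[8^{-H}\delta,\delta]$. The parent $s^-$ is obtained by deleting the last entry.

Each state has two actions, stop and **go**. The action go has gap $(1-\lambda)b_i$, weight $\lambda$ on $s$, and weight $(1-\lambda)(1-b_i)$ on $s^-$. For $i=1$, we omit the last weight and read $L(s^-)$ as zero. When $\lambda=0$, this is a DAG of horizon $H$.

Put $u=b_i+(1-b_i)L(s^-)$. By (1),
$$\text{go offered: } L(s)=u;\qquad\text{go omitted: } L(s)=0\ \text{ and }\ L(s,\text{go})=(1-\lambda)u.\tag{5}$$

### 4.2 The Conflict Environment

Let $\varphi$ be a 3-CNF formula with at least $k$ variables. A *block* is a set of $k$ variables. A *label* of a block is an assignment to it that satisfies every clause contained in the block. Two labels *conflict* if they disagree on a shared variable.

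**Lemma 2.** *For every $K\ge2$ there is a $k$ with the following property. Suppose $\varphi$ is unsatisfiable, and a label $f_j(U)$ is chosen for every block $U$ and every $j\in\{1,\dots,K\}$. Then there are blocks $U_1,\dots,U_K$ such that $f_1(U_1),\dots,f_K(U_K)$ pairwise conflict.*

The proof is in Appendix B. The idea of amplifying unsatisfiability through assignments to large subsets, without the PCP theorem, follows Barto & Kozik (2022).

Fix $K$ and this $k$, and let $g_j=\beta^{j-K}$ for $0\le j\le K$. At each level $j\in\{1,\dots,K\}$, create:

- a *label node* $(U,f,j)$ for each block $U$ and each label $f$ of $U$;
- a *check node* $(T,j)$ for each tuple $T=(U_1,\dots,U_K)$ of blocks.

For all levels $j<j'$, add the following arcs:

- $(U,f,j)\to(U',f',j')$ whenever $f$ and $f'$ conflict;
- $(U,f,j)\to(T,j')$ for every $T$;
- $(T,j)\to(U_{j'},f',j')$ for every label $f'$ of the block $U_{j'}$ of $T$;
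- $(T,j)\to(T,j')$.

Each node $v$ at level $j$ is a state with actions stop and go. The action go has gap $g_j$ and weight $1-g_j$ on an auxiliary state $v^\circ$. The state $v^\circ$ has stop and, for each arc $v\to v'$, an action with gap zero and weight one on $v'$.

Optimal actions are always offered, so
$$L(v,\text{go})=g_j+(1-g_j)\max_{v\to v'}L(v'),\tag{6}$$
where an empty maximum is zero. Call $v$ *active* if go is offered there. Then $L(v)=L(v,\text{go})$ if $v$ is active, and $L(v)=0$ otherwise.

This is a DAG of horizon at most $2K$. For fixed $K$, $\beta$ and rational $\gamma$, it can be built from $\varphi$ in polynomial time.

## 5 Results

In both environments, we force a nested family to offer a whole sequence of risky actions. The following finite form of the online bidding bound then applies.

**Lemma 3.** *Let $H\ge2$ and $1>\delta\ge b_1\ge\dots\ge b_H>0$. Suppose that*
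$$1-\prod_{j=i}^H(1-b_j)\le D\,b_{i+1}\qquad(1\le i<H).$$
*Then $(1+H\delta)D\ge C_H$.*

*Proof.* Suppose not, and let $S_i=b_i+\dots+b_H$. The product is at most $e^{-S_i}\le1/(1+S_i)$, so the left side is at least $S_i/(1+H\delta)$. Hence $S_i<C_Hb_{i+1}$ for $i<H$.

We show by downward induction that $S_i\ge R_{i-1}b_i$. For $i=H$, this holds because (3) gives $R_{H-1}=1$. For $i<H$,
$$\frac{b_i}{S_i}=1-\frac{S_{i+1}}{S_i}\le1-\frac{R_ib_{i+1}}{C_Hb_{i+1}}=\frac{\alpha_i}{C_H}=\frac1{R_{i-1}}.$$
In particular, $S_2\ge R_1b_2=(C_H-1)b_2$. Since $b_1\ge b_2$, we get $S_1\ge C_Hb_2$, a contradiction. ∎

### 5.1 Can Any Nested Family Do Better?

**Theorem 3.** *In each case below, there is a finite MDP with discount factor $\gamma$, two actions per non-terminal state, and rewards in $[0,1]$, on which no nested family has stretch $C$.*

*(a) $H\ge2$, $\gamma\in(0,1]$ and $C<C_H$. The MDP is a DAG of horizon $H$.*

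*(b) $\gamma\in(0,1)$ and $C<4/(1-\gamma)$. The only cycles are self-loops.*

*Proof.* In (a), take $\lambda=0$. In (b), take $\lambda<\gamma$ close to $\gamma$ and $H$ large. In both cases we obtain $D:=(1-\lambda)C<C_H$. Choose $\beta$ and $\delta$ with $(1+H\delta)\beta D<C_H$. Suppose the tree environment has a nested family of stretch $C$.

For $g\in G$, call a state *open at $g$* if $\Pi_{(1-\lambda)g}$ offers go there. By (5) and Definition 1, a state $s=(b_1,\dots,b_i)$ has two properties:

- **(A)** If $s$ is open at $g$, then $b_i\le L_{(1-\lambda)g}(s)\le Dg$.
- **(B)** If $i=1$, or if $s^-$ is not open at $b_i$, then $s$ is open at $b_i$. Otherwise go would be omitted with loss exactly equal to the margin $(1-\lambda)b_i$.

We construct states $s_i=(b_1,\dots,b_i)$ such that $s_i$ is open at $b_i$. Start with $b_1=\delta$, using (B).

Given $s_i$ with $i<H$, let $t_i$ be the smallest element of $G$ at which it is open. By (A), this element exists and $b_i/4\le t_i\le b_i$. Set $b_{i+1}=t_i/\beta$. Then $b_i/8\le b_{i+1}<b_i$, so $s_{i+1}$ is a state of the environment. Its parent is not open at $b_{i+1}$, so (B) shows that $s_{i+1}$ is open at $b_{i+1}$.

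Fix $i<H$. By nestedness, all of $s_i,\dots,s_H$ are open at $t_i=\beta b_{i+1}$. Applying (5) along this path, and then (A), gives
$$1-\prod_{j=i}^H(1-b_j)\le L_{(1-\lambda)t_i}(s_H)\le\beta D\,b_{i+1}.$$
Lemma 3 gives $(1+H\delta)\beta D\ge C_H$, a contradiction. ∎

The constants in Theorems 1 and 2 are therefore optimal.

### 5.2 Can a Better Ranking Be Found When One Exists?

Theorem 3 concerns worst-case MDPs. A particular MDP may admit a much better ranking, but no efficient algorithm can reliably exploit this unless P = NP.

**Theorem 4.** *Fix $\epsilon\in(0,1)$ and a rational $\gamma\in(0,1]$. Given a finite DAG MDP with discount factor $\gamma$ and rewards in $[0,1]$, it is NP-hard to distinguish between the following cases:*

- *some ranking has stretch $1+\epsilon$;*
- *no nested family has stretch $4-\epsilon$.*

*This holds with a horizon that depends only on $\epsilon$.*

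*Proof.* Let $C=4-\epsilon$. Choose $H$, $\beta\le1+\epsilon$ and $\delta$ such that $(1+H\delta)\beta C<C_H$. Choose $K$ large enough that $8^Hg_1\le\delta$.

We reduce from 3-SAT, adding unused variables if there are fewer than $k$. If some block has no label, then $\varphi$ is unsatisfiable, and we output a fixed instance from Theorem 3(a). Otherwise we output the conflict environment.

*Satisfiable formulas.* Fix a satisfying assignment. Call a label node *true* if its label agrees with that assignment. There are no arcs between true nodes. Give go the score $g_{j-1}$ at true nodes of level $j$, and the score $1/\beta$ at all other nodes. Optimal actions have score zero.

If $\zeta<g_0$, no node is active and every positive gap exceeds $\zeta$. If $\zeta\ge1/\beta$, all actions are offered and all losses are at most $1\le\beta\zeta$. In both ranges, Definition 1 holds with stretch $\beta$.

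Otherwise $g_{j-1}\le\zeta<g_j$ for some $1\le j<K$, and the active nodes are the true nodes of level at most $j$. By (6), each has loss at most $g_j\le\beta\zeta$. The same bound holds at the auxiliary states, which proves (ii).

For (i), an inactive node of level at least $j$ has gap greater than $\zeta$. An inactive node of lower level has an arc to a true node of level $j$:

- an untrue label conflicts with the true label of its own block;
- a check node points to every level-$j$ label node of its block $U_j$.

By (6), its action go has loss at least $g_j>\zeta$. The ranking therefore has stretch $\beta\le1+\epsilon$.

*Unsatisfiable formulas.* Suppose a nested family has stretch $C$. We consider only the margins $g_1,\dots,g_K$. By (i), every node is active at $g_K=1$.

For each $U$ and $j$, let $f_j(U)$ be a label whose node $(U,f,j)$ becomes active earliest. Lemma 2 gives a tuple $T=(U_1,\dots,U_K)$ whose chosen labels pairwise conflict. Let $v_j$ be whichever of $(U_j,f_j(U_j),j)$ and $(T,j)$ becomes active earlier. Ties are broken arbitrarily throughout. The four kinds of arcs ensure that
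$$v_j\to v_{j'}\qquad\text{for all }j<j'.\tag{7}$$

We claim that at each margin $g_i$, some $v_j$ with $j\ge i$ is active. If $(T,i)$ is active, then so is $v_i$. Otherwise (i) and (6) show that $(T,i)$ has an active out-neighbor at some level $j>i$. That neighbor is $(T,j)$ or a label node of $U_j$, so $v_j$ is active.

Let $m(i)\ge i$ be the largest $j$ for which $v_j$ is active at $g_i$. By (ii), $g_{m(i)}\le Cg_i$. Define $j_1=m(1)$ and $j_{n+1}=m(j_n+1)$. Induction gives $g_{j_n}\le8^ng_1\le\delta<1$ for $n\le H$. Hence $j_1<\dots<j_H<K$ are well defined.

For $n<H$, the nodes $v_{j_1},\dots,v_{j_{n+1}}$ are all active at the margin $g_{j_n+1}=\beta g_{j_n}$, by nestedness. They form a path by (7). Therefore (6) and (ii) give
$$1-\prod_{l=1}^{n+1}(1-g_{j_l})\le\beta C\,g_{j_n}.$$
Lemma 3, applied with $b_i=g_{j_{H+1-i}}$, gives $(1+H\delta)\beta C\ge C_H$, a contradiction. ∎

*Remark.* The stretch of a given ranking can be checked in polynomial time, by evaluating the SVP on each interval between consecutive scores. Since stretch is at least 1, the half-margin rule is a 4-approximation to the best stretch on a DAG. By Theorem 4, no polynomial-time algorithm achieves a smaller constant unless P = NP.

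## 6 Conclusion

On DAGs with non-negative rewards, the near-greedy equation can be solved at each margin, but not always by sets that grow with the margin. Requiring this costs exactly a factor of $4\cos^2\frac{\pi}{H+2}$ in the worst case. With cycles and discounting, the factor is $4/(1-\gamma)$. The limiting factor 4 on DAGs is also a computational barrier.

Our algorithms assume a known model, and stretch does not control the number of offered actions. Whether a model-free learner can attain the same constants, and how large the resulting sets are on clinical data, remain open.

## Appendix A: Rankings for MDPs with Cycles

**Lemma 4.** *Let $\gamma<1$ and $x>0$. Every SVP $\Pi$ has an extension $\Pi'\supseteq\Pi$ such that each omitted action has $L^{\Pi'}(s,a)>x$, and*
$$L^{\Pi'}(s)\le L^\Pi(s)+\frac{x}{1-\gamma}\qquad\text{for all }s.$$

*Proof.* Order the states of positive value so that $V^*(s_1)\ge\dots\ge V^*(s_n)$. Let $\Pi^0=\Pi$. Obtain $\Pi^i$ from $\Pi^{i-1}$ by adding at $s_i$ every missing action with $L^{\Pi^{i-1}}(s_i,a)\le x$. Set $\Pi'=\Pi^n$. Losses only increase during this process, so every omitted action has final loss above $x$.

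For the second property, we use the absolute losses
$$\Delta_i(s)=V^*(s)-V^{\Pi^i}(s),\qquad\Delta_i(s,a)=V^*(s)-Q^{\Pi^i}(s,a).$$
These are non-negative and vanish where $V^*=0$. Put $y=x/(1-\gamma)$.

*New actions.* Fix $i$ and let $E=\max_s\big(\Delta_n(s)-\Delta_{i-1}(s)\big)$. Every state-action pair satisfies
$$\Delta_n(s,a)\le\Delta_{i-1}(s,a)+\gamma E.\tag{8}$$
Consider $a\in\Pi^n(s)$. If $a\in\Pi^{i-1}(s)$, then $\Delta_{i-1}(s,a)\le\Delta_{i-1}(s)$. Otherwise $a$ was added at some step $j\ge i$, so $s=s_j$ and
$$\Delta_{i-1}(s,a)\le\Delta_{j-1}(s_j,a)\le xV^*(s_j)\le xV^*(s_i).$$
Combining the two cases with (8) gives $E\le xV^*(s_i)+\gamma E$, and so $E\le yV^*(s_i)$. By (8) again, an action added at step $i$ satisfies
$$\Delta_n(s_i,a)\le(x+\gamma y)V^*(s_i)=yV^*(s_i).\tag{9}$$

*All states.* Let $F=\max_s\big(\Delta_n(s)-\Delta_0(s)-yV^*(s)\big)$, and suppose $F>0$. Choose a maximizing state $s$ and a worst action $a\in\Pi^n(s)$. By (9), $a$ is not new, so $a\in\Pi(s)$. Non-negative rewards give $\gamma\,\mathbb E_{s'|s,a}V^*(s')\le V^*(s)$. Hence
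$$\Delta_n(s)=\Delta_0(s,a)+\gamma\,\mathbb E_{s'|s,a}\big[\Delta_n(s')-\Delta_0(s')\big]\le\Delta_0(s)+yV^*(s)+\gamma F.$$
This gives $F\le\gamma F$, a contradiction. So $F\le0$, and dividing by $V^*(s)$ completes the proof. ∎

**Proof of Theorem 2.** If all actions are optimal, offer them all. Otherwise let $x_0$ be the smallest positive gap, and put $x_j=2^jx_0$.

For $\zeta<x_0$, offer exactly the optimal actions. This satisfies (i) and (ii), and every state has loss zero. For $j\ge1$ and $x_{j-1}\le\zeta<x_j$, use the extension of the preceding SVP given by Lemma 4 with $x=x_j$. Omitted actions have loss above $x_j>\zeta$. Offered actions have loss at most
$$\frac{x_1+\dots+x_j}{1-\gamma}\le\frac{4x_{j-1}}{1-\gamma}\le\frac{4\zeta}{1-\gamma}.$$
The score of an action is the left endpoint of the first interval on which it is offered.

There are at most $1+\log_2(1/x_0)$ rounds, which is polynomial in the input length. Each round evaluates at most one SVP per state. Each evaluation solves an MDP with negated rewards, which linear programming does in polynomial time. ∎

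## Appendix B: Conflicting Labels

**Proof of Lemma 2.** Call a set $\mathcal F$ of labels *$t$-covering* if every set of at most $t$ variables lies in the block of some member. In particular, a 0-covering set is non-empty. For a variable $x$ and a bit $b$, let $\mathcal F^{x,b}$ consist of the members that assign $b$ to $x$.

Suppose $\mathcal F$ is $(3t+3)$-covering. We use two facts.

*Fact 1. For every $x$, at least one of $\mathcal F^{x,0}$ and $\mathcal F^{x,1}$ is $t$-covering.*

Otherwise, for each $b$ there is a set $B_b$ of at most $t$ variables covered by no member of $\mathcal F^{x,b}$. Some member of $\mathcal F$ covers $B_0\cup B_1\cup\{x\}$. It assigns a bit to $x$, which is a contradiction.

*Fact 2. For some $x$, both $\mathcal F^{x,0}$ and $\mathcal F^{x,1}$ are $t$-covering.*

Otherwise, for each $x$ choose a bit $z(x)$ and a set $B_x$ of at most $t$ variables covered by no member of $\mathcal F^{x,1-z(x)}$. Consider any clause. Some $f\in\mathcal F$ covers its at most three variables $x$ together with their sets $B_x$. Then $f$ agrees with $z$ on those variables. Since $f$ satisfies the clause, so does $z$. Thus $z$ satisfies $\varphi$, which is a contradiction.

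Now define $t_0=0$ and $t_{m+1}=3t_m+3$, and take $k=t_M$ with $M=\binom K2$. Each set $\mathcal F_j=\{f_j(U):U\text{ a block}\}$ is $t_M$-covering.

Process the $M$ pairs $i<j$ in any order. Suppose all the sets are currently $t_{m+1}$-covering. Apply Fact 2 to $\mathcal F_i$ to choose a variable $x$. Apply Fact 1 to choose a bit $b$ for which $\mathcal F_j^{x,b}$ is $t_m$-covering. Replace $\mathcal F_j$ by $\mathcal F_j^{x,b}$ and $\mathcal F_i$ by $\mathcal F_i^{x,1-b}$.

All the sets are now $t_m$-covering, and every member of $\mathcal F_i$ conflicts with every member of $\mathcal F_j$. Later steps only shrink the sets, so these conflicts persist. After $M$ steps every set is still non-empty. Choosing one member from each proves the lemma. ∎
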